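# The Probe Radius of Curvature-Aware Zeroth-Order Optimization: Almost Sure Divergence and Freezing

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware zeroth-order optimization (CAZO) samples perturbations with a covariance obtained by inverting a moving average of its own squared gradient estimates. It therefore chooses how far from the current iterate the loss is evaluated. We ask what this choice does in the long run, and find that it makes the algorithm sensitive to the loss at infinity. First, we consider full-batch logistic regression on generic separable data that no single feature separates. For every constant learning rate, perturbation scale, number of perturbations and averaging coefficient in $(0,1)$, almost surely only $T^{o(1)}$ of the first $T$ iterates have loss below $\log T$. Isotropic zeroth-order descent solves the same problem at every learning rate. Second, for entropy minimization with generic linear logits, the covariance almost surely grows exponentially and the iterates travel a finite total distance, whichever test batches arrive. At the learning rate of the existing convergence analysis, this distance tends to zero. Both failures persist if the inverse is replaced by any other negative power.

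## 1. Introduction

Zeroth-order (ZO) methods train a model from loss values alone, which makes them attractive for test-time adaptation (TTA) when memory is scarce. Zhang et al. [1] recently introduced CAZO, which obtains strong TTA results by learning a diagonal sampling covariance $\tilde H_t^{-1}$. They prove that its average squared gradient is $O(T^{-1/2})+O(\epsilon^2)$, where $\epsilon$ is the perturbation scale. Their Assumption 3 requires the covariance to stay between two positive constants.

This covariance is an output of the algorithm. The loss is evaluated at distance about $\epsilon\tilde H_t^{-1/2}$, which we call the *probe radius*, and the evaluations then determine the next radius. A weak signal enlarges the radius, and classification losses give exponentially weak signals once predictions are confident. So what does CAZO find when it looks further away, and what does it do next?

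We answer this question for the exact stochastic algorithm, with finite $\epsilon$ and no mean-field approximation. Our contributions are the following.

- **Divergence on a convex problem.** On separable logistic regression, the radius grows until a probe crosses the decision boundary. The resulting step has roughly the square of the current margin as its length. We prove that almost surely all but $T^{o(1)}$ of the first $T$ iterates misclassify an example by a margin exceeding $\log T$. One two-point data set defeats all hyperparameters.
- **Freezing under entropy minimization.** Distant probes all give confident predictions, so the signal disappears and the radius grows forever. We prove that the gradient estimates are almost surely summable. Consequently, the conclusion of the convergence theorem in [1] is false without its Assumption 3.
- **The feedback is the cause.** Both results hold for every covariance $\tilde H_t^{-\beta}$ with $\beta>0$. For $\beta=0$, the expected cumulative logistic loss is $O(\log^2T)$ at every learning rate.

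## 2. Related work

### 2.1 Adaptive ZO Methods

The classical theory of Gaussian smoothing prescribes the radius in advance [2]. HiZOO [3] learns a diagonal sampling covariance from second differences. Dbouk et al. [4] show that the second moments in ZO-Adam vary little across coordinates. Song et al. [5] determine mean-square stability thresholds on quadratics, including for a frozen preconditioner. In [4, 5] the moving average rescales the update but does not move the probes, so the feedback studied here is absent.

### 2.2 Non-Convergence and Separable Data

Reddi et al. [6] showed that moving-average preconditioners can fail on convex problems. Their examples use online or stochastic gradients constructed for the given hyperparameters. Separable logistic regression, by contrast, is known as a benign problem. Gradient descent solves it at every constant learning rate [7, 8]. Full-batch Adam with decaying rates solves it even without a stability constant [9]. The closest phenomenon to ours is the empirical slingshot effect [10], in which adaptive training produces loss spikes late in training.

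To our knowledge, Theorem 1 is the first result in which a moving-average method almost surely has diverging loss along a set of times of density one, on a fixed, noiseless, smooth convex problem, for all hyperparameters. Proposition 1 borrows the split comparator of Wu et al. [8]. The other proofs use standard drift, small-ball and Borel–Cantelli arguments.

## 3. Preliminaries on CAZO

Fix $k\ge1$, $\epsilon,\alpha,\beta>0$ and $\nu\in(0,1)$. Start from any $\theta_1\in\mathbb R^d$ and any positive diagonal $D_1$. At step $t$, draw $u_1,\dots,u_k$ independently from $\mathcal N(0,\tilde H_t^{-\beta})$ and set

$$
\hat g_t=\frac1k\sum_{l=1}^k\frac{\mathcal L(\theta_t+\epsilon u_l)-\mathcal L(\theta_t-\epsilon u_l)}{2\epsilon}\,u_l,\qquad \theta_{t+1}=\theta_t-\alpha\hat g_t, \tag{1}
$$

$$
D_{t+1}=(1-\nu)D_t+\nu\,\mathrm{diag}(\hat g_t^2),\qquad \tilde H_t=\frac{D_t}{1-(1-\nu)^t}. \tag{2}
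$$

The algorithm of [1] is the case $\beta=1$. We use the name CAZO for the whole family.

## 4. Methodology

### 4.1 The Radius Recursion

Put $p=2/\beta$ and define

$$
r_j=\epsilon\,\tilde H_{jj}^{-\beta/2},\qquad w_j=r_j^{-p},\qquad \rho=\max_j r_j .
$$

The probes are $v_l=\epsilon u_l=r\odot z_l$, with $z_l\sim\mathcal N(0,I)$. Write

$$
\Delta(v)=\mathcal L(\theta+v)-\mathcal L(\theta-v),\qquad V=\sum_{l=1}^k\Delta(v_l)\,v_l .
$$

With primes denoting the next state, (1) and (2) become exactly

$$
\theta'=\theta-\kappa V,\qquad w_j'=a_tw_j+b_tV_j^2, \tag{3}
$$

where

$$
\kappa=\frac{\alpha}{2k\epsilon^2},\qquad a_t=1-\frac{\nu}{1-(1-\nu)^{t+1}},\qquad b_t=\frac{1-a_t}{4k^2\epsilon^{4+p}} .
$$

We have $0<a_1\le a_t\le1-\nu$, and $b_t$ lies between two positive constants. Rescaling the loss only rescales $\kappa$ and $b_t$, so it does not matter whether losses are summed or averaged.

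### 4.2 Two Consequences of a Vanishing Signal

While $V$ is negligible, (3) increases every $r_j$ geometrically. We first describe the two outcomes informally.

**The probes meet a wall.** Suppose that a classifier has a large margin $s$. Its logistic loss is negligible until $\rho\approx s$. A probe then crosses the decision boundary and gives $|\Delta|\approx s$, so the step has length about $s^2$. If the new classifier is correct, the process repeats at the squared scale. Otherwise the signal stays strong, the radius stays small, and the iterate can return only at bounded speed. Thus $O(\log\log T)$ squarings can cost $T$ iterations.

**The probes meet nothing.** Entropy is small on both sides of a decision boundary. A probe of radius $\rho$ is unlikely to land near one, and these probabilities are summable when $\rho$ grows geometrically. The signal may therefore never return.

The main difficulty in the first case is anisotropy. The coordinates of $r$ can have very different sizes, and they must be synchronized before the squarings can be chained.

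## 5. Divergence analysis

### 5.1 Separable Classification

Let $x_1,\dots,x_n\in\mathbb R^d$ be feature vectors multiplied by their labels, and set

$$
\mathcal L(\theta)=\sum_{i=1}^n\phi(\langle x_i,\theta\rangle),\qquad m(\theta)=\min_i\langle x_i,\theta\rangle .
$$

We call $m$ the margin and write $s_-=\max(-s,0)$.

**Assumption 1 (Loss).** The function $\phi$ is 1-Lipschitz and $s_-\le\phi(s)\le\min(s_-+1,e^{-s})$.

**Assumption 2 (Data).**

- (a) The data are separable: $m(\theta)>0$ for some $\theta$.
- (b) No single feature separates them: $m(\pm e_j)<0$ for all $j$.
- (c) For every $j$ and every nonzero $(c_1,\dots,c_n)\in\{0,1,2\}^n$, we have $\sum_ic_ix_{ij}\ne0$.

The logistic and hinge losses satisfy Assumption 1. Condition (c) holds for Lebesgue-almost every data set. The points $(3,-1)$ and $(-1,3)$ satisfy all three conditions.

Throughout, $c$ and $C$ are positive constants that may depend on the problem, the hyperparameters and the initialization. They never depend on the current state or on $T$. Call a step a *hit* if one of its $2k$ probe points $\theta\pm v_l$ has margin at most zero.

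**Lemma 1 (Effect of a hit).** *Under Assumptions 1 and 2(c), from any state with $\rho\ge1$,*

$$
\Pr\big(\text{the step is a hit, and } (|m(\theta')|<\rho^{1.8}\text{ or }\rho'>1)\big)\le C\rho^{-0.1}.
$$

**Theorem 1 (Divergence of CAZO).** *Under Assumptions 1 and 2, for all hyperparameters and initializations in Section 3, almost surely*

$$
\#\{t\le T:\ m(\theta_t)\ge-\log T\}\le\exp\big(C\sqrt{\log T}\,\log\log T\big)=T^{o(1)}
$$

*for all large $T$. Every other iterate up to time $T$ has loss greater than $\log T$.*

For the logistic loss, $\|\nabla\mathcal L(\theta)\|\ge\gamma|\phi'(m(\theta))|$, where $\gamma=\max_{\|\theta\|=1}m(\theta)$. Theorem 1 therefore gives

$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2\ge\gamma^2\quad\text{almost surely},
$$

however small $\alpha$ and $\epsilon$ are. Removing the feedback reverses the outcome.

**Proposition 1 (Isotropic sampling).** *For the logistic loss on separable data, iteration (1) with $u_l\sim\mathcal N(0,I)$ satisfies $\sum_{t\le T}\mathbb E\,\mathcal L(\theta_t)=O(\log^2T)$ for all $\alpha,\epsilon,k$.*

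Condition (b) cannot simply be dropped from Theorem 1: for separable logistic regression with $d=1$, every step increases the margin. Condition (a) is what releases the radius. If it fails, every step is a hit, and the proof of Lemma 2 bounds all moments of $\rho_t$ uniformly in time.

### 5.2 Entropy Minimization

**Assumption 3 (Test stream).** Each sample $i$ in a finite pool has logits $A_i\theta+o_i$, and each column of each $A_i$ has distinct entries. The loss at step $t$ is the average softmax entropy of a batch from the pool. The batch may depend arbitrarily on the past.

This is the objective of [11] for a model that is linear in its adapted parameters.

**Theorem 2 (Freezing of CAZO).** *Under Assumption 3, there is a constant $C$, independent of $\alpha$, $\theta_1$ and the choice of batches, such that*

$$
\mathbb E\Big[\Big(\sum_{t=1}^\infty\|\hat g_t\|\Big)^{1/4}\Big]\le C .
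$$

*Moreover, $(1-\nu)^{-t}\tilde H_t$ converges almost surely to a positive diagonal matrix.*

Adaptation thus stops even if the test distribution keeps changing.

Now fix one batch and take $\alpha\propto T^{-1/2}$, as in the convergence theorem of [1]. Theorem 2 gives $\sup_t\|\theta_t-\theta_1\|\to0$ in probability as $T\to\infty$. The gradient is bounded and Lipschitz, so

$$
\frac1T\sum_{t\le T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\longrightarrow\|\nabla\mathcal L(\theta_1)\|^2
$$

for every $\epsilon>0$. The smoothness and variance assumptions of [1] hold here. Only its covariance assumption fails.

All proofs are in the supplementary material.

## 6. Conclusion

By feeding its gradient estimates back into its sampling distribution, CAZO loses control of where it evaluates the loss. On the problems above, this causes almost sure divergence for the logistic loss and almost sure freezing for entropy. No choice of the hyperparameters in Section 3 prevents either outcome, so the covariance bound assumed in [1] has to be enforced. A positive floor on $\tilde H_t$ caps the radius and removes both mechanisms.

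Our results are asymptotic, and they concern linear logits and the recursion as published. They do not contradict the experiments of [1], which use a transformer, a composite loss and a finite stream. We ran no experiments. Whether Theorem 1 extends to polynomially decaying learning rates remains open.

# Supplementary Material

## 7. Basic Estimates

Statements about a starting state hold conditionally on the past at any stopping time. "Large" means larger than a suitable constant. The index $j^*$ satisfies $r_{j^*}=\rho$.

All our losses are Lipschitz. With $q=a_1^{-1/p}$ and $q_0=(1-\nu/2)^{-1/p}>1$, this and (3) give

$$
\|V\|\le C\max_l\|v_l\|^2,\qquad r_j'\le qr_j, \tag{4}
$$

$$
b_t\|V\|^2\le\tfrac\nu2\rho^{-p}\quad\Longrightarrow\quad\rho'\ge q_0\rho . \tag{5}
$$

**Forcing.** We often prescribe an event at each step, depending on the past. Its *cost* is minus the logarithm of its conditional probability. If the total cost is at most $B$ along every history that obeys the prescription, then the prescription is obeyed with probability at least $e^{-B}$. Indeed, the indicator of obedience so far, multiplied by the exponential of the accumulated cost, is a martingale with mean one that is bounded by $e^B$.

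The Gaussian density gives two bounds.

- **(F1)** The event $\max_l\|v_l\|\le\xi$ costs at most $-k\log\Pr(\|z_1\|\le\xi/\rho)\le C\rho/\xi$.
- **(F2)** If $|y_{lj}|\le Br_j$ for all $l,j$, then $\max_l\|v_l-y_l\|\le\xi$ costs at most $C_B\log(2+\rho/\xi)$. It suffices for each $z_l$ to lie in a ball of radius $\min(1,\xi/\rho)$ with bounded center.

**Waiting.** Under Assumption 1, put $c_0=1/(4\max_i\|x_i\|)$. Suppose that $m=s$ is large and $e^{-s}\le\rho\le1$. To *wait* is to force $\max_l\|v_l\|\le c_0s$ until $\rho\ge s$.

As long as $\theta$ has moved by at most one, all probe points have margin at least $s/2$. Hence $\|V\|\le Cse^{-s/2}$ and (5) applies. By induction, waiting takes $O(\log(s/\rho))=O(s)$ steps, moves $\theta$ by at most one, and ends with radius in $[s,qs]$. It multiplies all $w_j$ by a common factor, up to an additive error of at most $s^{-2p}$. By (F1) and a geometric sum, its total cost is at most $C$.

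## 8. Divergence Analysis of CAZO

### 8.1 Proof of Lemma 1

We may assume that $\rho$ is large. Outside an event of probability $C\rho^{-0.1}$, all $\|z_l\|\le\rho^{0.1}$ and all $|z_{lj}|\ge\rho^{-0.1}$. We count only outcomes with these properties.

Fix $l$ and condition on all probe coordinates except $y=v_{lj^*}$, whose density is at most $1/\rho$. The $2n$ functions $\langle x_i,\theta\pm v_l\rangle$ are affine in $y$, and nonconstant by Assumption 2(c). Their zeros cut the line into at most $2n+1$ intervals.

Let $\Delta^0(y)$ be $\Delta(v_l)$ with $\phi(s)$ replaced by $s_-$. Then $|\Delta(v_l)-\Delta^0(y)|\le n$. On each interval, $\Delta^0$ is affine with slope $-\sum_ic_ix_{ij^*}$, where $c_i$ counts the negative numbers among $\langle x_i,\theta\pm v_l\rangle$. If probe $l$ produces a hit on the interval, some $c_i$ is nonzero, so the slope has absolute value at least $c$. Consider such an interval.

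For every $i$,

$$
\langle x_i,\theta'\rangle=\text{const}-\kappa\Delta^0(y)\langle x_i,v_l\rangle+O(\rho^{1.1}).
$$

The main term is a quadratic in $y$ whose leading coefficient is bounded away from zero. Its absolute value is at most $2\rho^{1.8}$ only on a set of length $C\rho^{0.9}$. Thus $|\langle x_i,\theta'\rangle|<\rho^{1.8}$ has probability at most $C\rho^{-0.1}$.

Next, $r_j'>1$ requires both $r_j>1/q$ and $|V_j|\le C$. For $j=j^*$, the same quadratic argument bounds the probability by $C\rho^{-0.1}$. For $j\ne j^*$, we have $V_j=\text{const}+v_{lj}\Delta(v_l)$ with $|v_{lj}|\ge\rho^{-0.1}/q$. So $|V_j|\le C$ confines $\Delta^0(y)$ to an interval of length $C\rho^{0.1}$, which has probability at most $C\rho^{-0.9}$.

A union bound over $l$, $i$, $j$ and the intervals finishes the proof. ∎

### 8.2 Slow Recovery

**Lemma 2.** *Start with $m\le-R<0$ and $\rho\le1$, and let $\zeta$ be the first time that $m>0$. For every later $t$ and large $y$,*

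$$
\Pr(\rho_t\ge y,\ t\le\zeta)\le e^{-c\log^2y}.
$$

*The probability that $m$ exceeds $-R/2$ within $N$ steps is at most $CN/R$.*

*Proof.* When $m\le0$, every step is a hit. For $h\ge1$, Lemma 1 and (4) give

$$
\mathbb E[(\rho')^h\mid\text{past}]\le q^h+Cq^h\rho^{h-0.1}\le\tfrac12\rho^h+e^{Ch^2}.
$$

For the last inequality, distinguish whether $\rho$ exceeds $(2Cq^h)^{10}$. Induction yields $\mathbb E[\rho_t^h;\,t\le\zeta]\le2e^{Ch^2}$. Markov's inequality with $h$ a small multiple of $\log y$ proves the first claim.

Taking $h=2$ and using (4), the expected distance traveled in the first $N$ steps before $\zeta$ is at most $CN$. Since $m$ is Lipschitz, the second claim follows. ∎

### 8.3 Amplification and Ejection

Define the *level* of a state as $\lambda=\max(\rho,m)$.

**Lemma 3.** *Start at a large level $\lambda$ with $\rho\ge e^{-\lambda}$. There is a stopping time, at most $C\log(\lambda^2/\rho)$ steps later, at which the state satisfies*

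$$
|m^+|\ge\lambda^{1.62},\qquad \lambda^{-C}\le\rho^+\le1,\qquad \|\theta^+-\theta\|\le C\lambda^{2.4} \tag{6}
$$

*with probability at least $1-\lambda^{-0.05}$. If initially also $\rho\le1$ and $\|\theta\|\le\lambda^{1.5}$, then (6) holds together with $m^+<0$ with probability at least $c$.*

*Proof.* Call a step *quiet* if $\rho_t\le\lambda^{1.1}$, all $\|v_l\|\le\lambda^{1.2}$, and all probe points have margin at least $\lambda^{0.1}$. A quiet step has $\|V\|\le C\lambda^{1.2}e^{-\lambda^{0.1}}$, so (5) applies.

Stop just after the first step that is not quiet. It occurs within $C\log(\lambda^2/\rho)=O(\lambda)$ steps. Before it, both $\theta$ and $m$ change by at most one. There are three ranges for the radius.

1. If $\rho_t<\lambda^{0.9}$, the initial margin was $\lambda$. The step is then quiet unless some $\|v_l\|>c_0\lambda$, which has probability at most $C\rho_t/\lambda$. These probabilities sum to at most $C\lambda^{-0.1}$.
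2. For the radius to exceed $\lambda^{1.1}$ through quiet steps, the first step with $\rho_t\ge\lambda^{1.1}/q$ must be quiet. This requires $|\langle x_i,v_1\rangle|\le\lambda+1$ for an example $i$ attaining the margin, which has probability at most $C\lambda^{-0.1}$.
3. There are $O(\log\lambda)$ steps with $\lambda^{0.9}\le\rho_t\le\lambda^{1.1}$. At each, exclude three events: some $\|v_l\|>\lambda^{1.2}$; some probe point has margin in $(0,\lambda^{0.1})$; and the event in Lemma 1. Their probabilities are at most $C\lambda^{-0.1}$, $C\lambda^{-0.8}$ and $C\lambda^{-0.09}$.

The total excluded probability is at most $\lambda^{-0.05}$. Otherwise the last step is a hit in the third range, with $|m^+|\ge(\lambda^{0.9})^{1.8}$ and $\rho^+\le1$. By (4), it has $\|V\|\le C\lambda^{2.4}$. Together with (3), this proves (6).

For the second claim, note that $m=\lambda$, and wait. Then force $\|v_1-C_0\lambda e_{j^*}\|\le c_0\lambda$ and $\|v_l\|\le c_0\lambda$ for $l>1$. By (F2), the total cost is bounded. By Assumption 2(b,c), a large constant $C_0$ ensures that

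$$
|\langle x_i,v_1\rangle|\ge2\lambda\ \text{ for all }i,\qquad m(\pm v_1)\le-c\|v_1\| .
$$

This is therefore the first step that is not quiet. The other probes contribute $o(1)$ to $V$, so $\theta^+=\theta+\eta v_1+O(1)$ for some real $\eta$.

With probability at least $c-\lambda^{-0.05}$, the forced events and (6) all hold. Since $\|\theta\|\le\lambda^{1.5}$, we then have $\|\eta v_1\|\ge c\lambda^{1.62}$. Hence $m^+\le-c\lambda^{1.62}+C\lambda^{1.5}<0$. ∎

We call one application of Lemma 3 a *stage*.

### 8.4 Synchronization

For large $T$, put $\ell=\log T$ and $K=e^{A\sqrt\ell}$. Choose the constant $A$ so that the tail bound in Lemma 2 at $y=K$ is at most $T^{-2}$. Call a state *tame* if

$$
-\ell\le m\le K^3,\qquad \rho\le K,\qquad \max_jw_j\le K^6 .
$$

**Lemma 4.** *From a tame state, the margin reaches $T^3$ within $C\ell$ steps with probability at least $\exp(-C\sqrt\ell\log\ell)$.*

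*Proof.* **Step 1: making all radii large together.** Count time from zero, and fix $s=\max(m,\ell)$ at the starting state. Set $\mu_0=\max_jw_j$, and let $\mu_t$ evolve by (3) with $V=0$. Let $t^*$ be the first time that $\mu_t\le s^{-p}$. Both $t^*$ and $\log s$ are $O(\sqrt\ell)$.

Before $t^*$ we force one of two moves. Each has $\|V\|\le C$, so the margin changes by $O(\sqrt\ell)\le s/2$ in total.

*Idle, if $\rho_t<s$.* If $s=\ell$, force all $\|v_l\|\le s^{-p-2}$, at cost $C\log\ell$. If $s>\ell$, the margin is at least $s/2$, and we force all $\|v_l\|\le c_0s$, at cost $C$. In both cases $\|V\|\le s^{-p}$.

*Reset the coordinate $j=j^*$, if $\rho_t\ge s$.* For a large constant $C_1$, every probe $ye_j$ with $y\in[C_1s,2C_1s]$ is a hit. As in the proof of Lemma 1, this range contains an interval of length $cs$ on which $\Delta(ye_j)$ is within $n$ of an affine function with slope bounded away from zero. So $|\Delta(ye_j)|\ge1$ somewhere in the range. By continuity, some $y\in[0,2C_1s]$ satisfies

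$$
b_t\big(y\,\Delta(ye_j)\big)^2=2\min(1,\mu_t).
$$

Force $v_1$ to be within $s^{-p-2}$ of $ye_j$, and the other probes to be within $s^{-p-2}$ of zero. By (F2), this costs $C\log(s\rho_t)$. On probes of norm $O(s)$, the vector $V$ is an $O(s)$-Lipschitz function of the probes. Since $\mu_t>s^{-p}$, we obtain

$$
\min(1,\mu_t)\le b_tV_j^2\le4\min(1,\mu_t),\qquad |V_i|\le s^{-p}\quad(i\ne j).
$$

We now count the resets. After a reset with $\mu_t\le1$, the entry $w_j$ stays above $\mu$, so $j$ is not reset again before $t^*$. After a reset with $\mu_t>1$, we have $r_j\le1$, so $j$ is not reset for $c\log s>d$ steps. There are therefore at most $C(1+t^*/\log s)$ resets, and never $d+1$ in a row.

By (4), it follows that $\rho_t\le q^ds$ for $d\le t<t^*$. Thus resets in the first $d$ steps cost $O(\sqrt\ell)$ each, and later ones cost $O(\log s)$ each. Including idle steps, the total cost is $O(\sqrt\ell\log\ell)$.

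Just after a reset at time $t$, we have $w_j\le s^{-p}+4\mu_t\le C\mu_{t+1}$. Every other step multiplies $w_j$ by the same factor as $\mu$ and adds at most $Cs^{-2p}$. Hence $w_j\le C\mu_t+Cs^{-2p}$ throughout. At time $t^*$ we conclude that

$$
|m|\le2s,\qquad cs\le r_j\le K^C\quad\text{for all }j .
$$

**Step 2: squaring the margin.** By Assumption 2(a), there is a closed ball $\mathcal B$ on which $m\ge1$ and no coordinate vanishes. At any state with $s$ large, $|m|\le2s$ and all $r_j\ge cs$, force all probes to lie in $4s\mathcal B$. By (F2), this costs $C\log(2+\rho/s)$.

Then $m(\theta+v_l)\ge2s$ and $m(\theta-v_l)\le-2s$, so $s\le-\Delta(v_l)\le Cs$. By convexity, $-V\in\eta\mathcal B$ for some $\eta\asymp s^2$. Hence

$$
m'\asymp s^2,\qquad w_j'\asymp s^4\quad\text{for all }j,
$$

with constants that do not depend on the previous ratios between the $r_j$.

Now wait at the new scale $s'=m'$. This ends with all $r_j\asymp s'$, so we can repeat the move. The first squaring costs $O(\sqrt\ell)$, and every later round costs $O(1)$. After $O(\log\ell)$ rounds the margin reaches $T^3$. A round at scale $s$ takes $O(\log s)$ steps, so the total duration is $O(\ell)$. ∎

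### 8.5 Proof of Theorem 1

Call a time *good* if $m\ge-\ell$. Let $\tau$ be the first time the level is at least $T^3$. Let $\sigma$ be the first time that $\|\theta\|>T^{7.2}$ or $\max_jw_j>T^{13}$. Put $\bar\tau=\min(\tau,\sigma,T)$.

With probability at least $1-1/T$, all $\|z_l\|\le\ell$ up to time $T$. On this event, (4) gives $\|V_t\|\le CT^6\ell^2$ for $t<\min(\tau,T)$. Hence $\sigma>\min(\tau,T)$.

**Good times before $\bar\tau$.** We claim that from any stopping time before $\bar\tau$, with probability at least $1/2$, the process reaches a tame state or $\bar\tau$ after at most $2\ell^2$ further good times.

We may discard the event that a later $\|z_l\|$, up to time $T$, exceeds $\ell$. Then, after $\ell^2$ consecutive steps with $\rho\le K$ before $\bar\tau$,

$$
\max_jw_j\le(1-\nu)^{\ell^2}T^{13}+CK^4\ell^4\le K^6 . \tag{7}
$$

Run until the level is at least $K$, or until a good time at least $\ell^2$ steps after the start. Here and below, stop if $\bar\tau$ arrives. If the level has stayed below $K$, the final state is tame by (7).

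Otherwise, run stages until one ends with negative margin. Lemma 3 applies because $\rho\ge T^{-13/p}\ge e^{-K}$. Except with probability $2K^{-0.05}$, all these stages satisfy (6). There are then $O(\log\ell)$ stages before $\bar\tau$, each lasting $O(\ell)$ steps.

A stage ending with negative margin leaves $m\le-K$ and $\rho\le1$. By Lemma 2, except with probability $C\ell^2/K+1/T$, two things follow. No good time occurs in the next $\ell^2$ steps, and $\rho\le K$ up to and including the next good time, if it occurs by $T$. The step entering that good time has length at most $CK^2\ell^2$, so the margin is then at most $K^3$. By (7), the state is tame. This proves the claim.

Combine the claim with Lemma 4. From any stopping time, $\bar\tau$ is reached before $\lceil\ell^3\rceil$ further good times with probability at least $\pi=\exp(-C\sqrt\ell\log\ell)$. Apply this $\lceil\ell/\pi\rceil$ times in succession. Except with probability $1/T$, the number of good times before $\bar\tau$ is at most $\exp(C\sqrt\ell\log\ell)$.

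**Good times after $\tau$.** Suppose that $\tau\le T$ and $\tau<\sigma$. At time $\tau$,

$$
T^3\le\lambda\le T^8,\qquad \|\theta\|\le\lambda^{2.4},\qquad \rho\ge T^{-13/p}.
$$

Run stages until one ends with negative margin. Whenever $\|\theta\|\le\lambda^{2.4}$ and (6) holds,

$$
\|\theta^+\|\le C\lambda^{2.4}\le\lambda^{2.43}\le|m^+|^{1.5},\qquad |m^+|\le\lambda^{2.5}.
$$

So the second part of Lemma 3 applies from the second stage onward. The probabilities that (6) fails sum to $O(T^{-0.15})$. Except with probability $e^{-c\sqrt\ell}$, one of the first $\lceil\sqrt\ell\rceil$ stages therefore ends with $m\le-T^3$ and $\rho\le1$.

These stages take at most $C\ell\cdot2.5^{\sqrt\ell}$ steps. By Lemma 2, the probability of a good time in the following $T$ steps is $O(T^{-2})$.

**Conclusion.** Let $N_T$ be the count in the theorem. We have shown that

$$
\Pr\big(N_T>\exp(C\sqrt\ell\log\ell)\big)\le e^{-c\sqrt\ell}.
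$$

These probabilities are summable over $T=2^i$, and $N_T$ is nondecreasing in $T$. The Borel–Cantelli lemma proves the bound for all large $T$, after enlarging $C$. The last assertion follows from $\mathcal L\ge-m$. ∎

### 8.6 Proof of Proposition 1

The smoothed loss $F(\theta)=\mathbb E\,\mathcal L(\theta+\epsilon z)$ is convex, with $F\ge\mathcal L$ and $\mathbb E[\hat g\mid\theta]=\nabla F(\theta)$. Choose $\bar\theta$ with $m(\bar\theta)\ge1$, and put $G(\theta)=\sum_i|\phi'(\langle x_i,\theta\rangle)|\le n$.

The logistic loss satisfies $e^{-|h|}\le\phi'(s+h)/\phi'(s)\le e^{|h|}$. Consequently,

$$
\mathbb E[\|\hat g\|^2\mid\theta]\le CG(\theta),\qquad \langle\nabla F(\theta),\bar\theta\rangle\le-cG(\theta).
$$

Following [8], use the comparator $y=(\log T+B)\bar\theta$. Convexity gives

$$
\mathbb E[\|\theta'-y\|^2\mid\theta]\le\|\theta-y\|^2+2\alpha\big(F(\bar\theta\log T)-F(\theta)\big)+(C\alpha^2-2c\alpha B)G(\theta).
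$$

The last term is nonpositive for a large constant $B$. Also $F(\bar\theta\log T)\le C/T$. Summing over $t\le T$ proves the claim. ∎

## 9. Freezing Analysis of CAZO

*Proof of Theorem 2.* Fix a large constant $R$, and then a small constant $\xi$. Call a step *free* in either of these cases:

- $\rho<R$ and $\max_l\|v_l\|\le\xi\sqrt\rho$;
- $\rho\ge R$, $\max_l\|v_l\|\le\rho^2$, and at every probe point any two logits of each sample differ by at least $\sqrt\rho$.

In the first case, $\|V\|\le C\xi^2\rho$, and the cost is at most $C\sqrt\rho/\xi$ by (F1).

For $\rho\ge R$, each logit difference is Gaussian with standard deviation at least $c\rho$, by Assumption 3. The step therefore fails to be free with probability at most $C\rho^{-1/2}\le1/2$, whatever $\theta$ and the batch are. If all logit gaps are at least $g$, the entropy is at most $Ce^{-g/2}$. Hence a free step with $\rho\ge R$ has

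$$
\|V\|\le C\rho^2e^{-\sqrt\rho/2}. \tag{8}
$$

With $R$ large and $\xi$ small, (5) applies at every free step. Along consecutive free steps the radius thus grows geometrically. Both the costs and the norms $\|V\|$ then have sums bounded by a constant, independently of the starting radius. From every state, all future steps are therefore free with probability at least $c$.

Divide the trajectory into runs, each ending with its first step that is not free. The $i$-th run exists with probability at most $(1-c)^{i-1}$.

Entropy is bounded, so $\|V\|\le C\max_l\|v_l\|$. For $M\ge1$, a step of radius $\rho$ ends its run with $\|V\|>M$ with probability at most $C\min(\rho^{-1/2},\rho/M)$. Along geometrically growing radii, these bounds sum to at most $CM^{-1/3}$.

Let $S_i$ be the sum of $\|V\|$ over the $i$-th run, or zero if that run does not exist. The last estimate shows that $S_i^{1/4}$ has expectation at most $C$, conditionally on the past at the start of the run. Therefore

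$$
\mathbb E\Big[\Big(\sum_t\|V_t\|\Big)^{1/4}\Big]\le\sum_i\mathbb E\,S_i^{1/4}\le C\sum_i(1-c)^{i-1}<\infty .
$$

No estimate used $\theta_t$, $\alpha$ or the choice of batches. Since $\hat g_t=V_t/(2k\epsilon^2)$, the first claim follows.

Almost surely some run never ends. During it, (8) makes $\|\hat g_t\|$ decay faster than every exponential in $t$. By (2),

$$
(1-\nu)^{-(t-1)}D_t=D_1+\nu\sum_{s<t}(1-\nu)^{-s}\,\mathrm{diag}(\hat g_s^2),
$$

and the right side converges to a finite positive diagonal matrix. The bias correction tends to one, which proves the second claim. ∎
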